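\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,xspace}

\DeclareMathOperator{\MCF}{MCF}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BC}{$\mathrm{BCMCFP}_{\mathbb{R}}$\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Short Proofs for the Complexity and Approximability of Budget-Constrained Minimum Cost Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the \emph{budget-constrained minimum cost flow problem}, which asks for a cheapest flow whose total usage fee is at most a given budget. Holzhauser, Krumke, and Thielen proved that $\mathcal{O}(\log M)$ ordinary minimum cost flow computations solve it exactly, where $M$ bounds the numbers in the input. We give a short proof of their theorem that needs no structural information about the Pareto frontier, the optimal multipliers, or the optimum solution. Averaging two inequalities shows that the output of a plain binary search converges in cost to the optimum as the step size tends to zero. Integrality shows that this cost stops changing after $\mathcal{O}(\log M)$ bits of precision. The same two inequalities give a strongly polynomial approximation scheme that uses $\mathcal{O}(\log(m/\varepsilon))$ minimum cost flow computations on a graph with $m$ edges.
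\end{abstract}

\begin{keyword}
algorithms \sep minimum cost flow \sep Lagrangian relaxation \sep approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper is concerned with flows in networks whose edges charge two prices per unit of flow: a cost~$c_e$, whose total is to be minimized, and a \emph{usage fee}~$b_e$, whose total must stay within a budget~$B$. The problem appears in the book of Ahuja, Magnanti, and Orlin~\cite{AMO}. Holzhauser, Krumke, and Thielen solved it in strongly polynomial time in~\cite{HKT16}. The main theorem of their subsequent paper~\cite{HKT17} states that the budget increases the running time of a minimum cost flow algorithm by a factor of only $\mathcal{O}(\log M)$.

Their algorithm performs a binary search for the multiplier~$\lambda$ in the edge costs $c+\lambda b$ and returns a convex combination of two flows. Its analysis takes place on the Pareto frontier of the two objectives. It uses the existence of supporting multipliers and two lemmas from~\cite{HKT16}: a gap between the slopes of the frontier, and a subroutine that locates a given $\lambda$ relative to the interval of optimal multipliers. The last two flows of the search are then identified as the corners of a single edge of the frontier. Closely related methods are known for the relaxation of the constrained shortest path problem. Mehlhorn and Ziegelmann~\cite{MZ00,MZ01} bound the number of iterations of their hull approach, which extends to other network problems, by an area argument in the objective plane. Xiao et al.~\cite{XTXJ} study a binary search on the multiplier that becomes exact at sufficient precision.

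We keep the binary search and the convex combination of~\cite{HKT17}, replace the subroutine by the test $b(x)\le B$ on one minimum cost flow~$x$, and remove the geometry from the analysis. The two tools that we use are classical. Averaging the Lagrangian inequalities of two solutions with nearby multipliers is the argument of Jain and Vazirani~\cite{JV} for the $k$-median problem (see also~\cite{KST} for general budgeted problems). Stopping a search because distinct fractions with small denominators are far apart is familiar from Lawler's minimum ratio cycle algorithm~\cite{Lawler}. The simplification comes from applying the second tool only to \emph{the outputs of the algorithm at different precisions}, whose denominators can be read off from a formula. These outputs must have equal cost, and they converge in cost to the optimum, so they are optimal. Neither strong duality nor a description of the vertices of the constrained problem is required.

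The proof of the main theorem consists of Lemma~\ref{lem:search} and Theorem~\ref{thm:main}. We then add two supplements. The first makes the number of computations and the size of their costs independent of the capacities. The second is a fully polynomial-time approximation scheme (FPTAS) that improves on the strongly polynomial schemes of~\cite{HKT17,HK}, which rely on a packing framework and on parametric search.

\section{Preliminaries}

\subsection{Problem Definition}

An instance of the budget-constrained minimum cost flow problem (\BC) consists of a directed multigraph $G=(V,E)$ with $n$ nodes and $m\ge2$ edges, terminals $s,t\in V$, a budget $B\in\mathbb{Z}_{\ge0}$, and, for each edge~$e$, a capacity $u_e\in\mathbb{Z}_{\ge0}$, a cost $c_e\in\mathbb{Z}$, and a usage fee $b_e\in\mathbb{Z}_{\ge0}$. A \emph{flow} is a vector $x\in\mathbb{R}^E$ with $0\le x\le u$ whose inflow equals its outflow at every node other than $s$ and $t$. We write $c(x)=\sum_e c_ex_e$ and $b(x)=\sum_e b_ex_e$, and call $x$ \emph{feasible} if $b(x)\le B$. The task is to find a flow that attains
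\[
  \OPT:=\min\{c(x): x \text{ is a flow and } b(x)\le B\}.
\]
The minimum exists and is at most zero, because the feasible flows form a compact set that contains the zero flow.

\subsection{Minimum Cost Flows}\label{sec:mcf}

For $\lambda\ge0$, a flow is \emph{$\lambda$-optimal} if it minimizes $c(x)+\lambda b(x)$ over all flows, feasible or not. Finding one is an ordinary minimum cost flow problem. The only fact from flow theory used in the proof of the main theorem is the integrality theorem: for integral capacities and arbitrary costs, an integral minimum cost flow exists, and the standard algorithms return one~\cite{AMO}.

Running times are measured as in~\cite{HKT17}. The numbers $C$ and $U$ bound the absolute costs and the capacities, and $M$ bounds the absolute values of all numbers in the input, including $m$ and $n$. The time for one (integral) minimum cost flow computation is denoted by $\MCF(m,n,C,U)\in\Omega(m)$. Both there and here, this is the time charged for a computation whose edge costs combine $c$ and $b$ with a multiplier of $\mathcal{O}(\log M)$ bits.

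\subsection{Approximation Algorithms}

An \emph{FPTAS} for \BC takes an instance and a rational $\varepsilon\in(0,1)$ and returns a feasible flow~$z$ with $c(z)\le(1-\varepsilon)\OPT$, in time polynomial in the input size and $1/\varepsilon$. The notation $\widetilde{\mathcal{O}}$ hides factors polylogarithmic in~$m$.

\section{Exact Algorithms}

\subsection{The Main Theorem}

We begin with the binary search. The following lemma allows arbitrary tie-breaking among minimum cost flows and does not use integrality.

\begin{lemma}\label{lem:search}
Let $\delta>0$, let $K$ be a positive integer, and let $x^k$ denote any $k\delta$-optimal flow for $k=0,\dots,K$. Suppose that $b(x^0)>B\ge b(x^K)$. Then an index~$k$ with $b(x^k)>B\ge b(x^{k+1})$ can be found by computing at most $\lceil\log_2K\rceil$ further flows of this sequence. The convex combination~$z$ of $x^k$ and $x^{k+1}$ with $b(z)=B$ is a feasible flow with
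\[
  \OPT\le c(z)\le\OPT+\delta B.
\]
\end{lemma}

\begin{proof}
Starting from $(i,j)=(0,K)$, maintain $b(x^i)>B\ge b(x^j)$ while replacing $i$ or $j$ by $\lfloor(i+j)/2\rfloor$, until $j=i+1$. Put $k:=i$ and $\lambda:=k\delta$. Comparing $x^k$ and $x^{k+1}$ with an optimum solution of \BC gives
\begin{align*}
  c(x^k)+\lambda\, b(x^k)&\le\OPT+\lambda B,\\
  c(x^{k+1})+(\lambda+\delta)\, b(x^{k+1})&\le\OPT+(\lambda+\delta)B.
\end{align*}
Since fees and budget are nonnegative, both flows satisfy the linear inequality $c(x)+\lambda b(x)\le\OPT+(\lambda+\delta)B$. Hence so does $z$, and $b(z)=B$ gives the upper bound. The lower bound holds because $z$ is a feasible flow.\qed
\end{proof}

For a small step size, the output is already exact.

\begin{theorem}[{\cite[Theorem~3]{HKT17}}]\label{thm:main}
An optimum solution of \BC can be computed in time $\mathcal{O}(\log M\cdot\MCF(m,n,C,U))$.
\end{theorem}

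\begin{proof}
Let $N:=M^3+1$. This number exceeds $B$, as well as $|c(x)|$ and $b(x)$ for every flow~$x$. Compute an integral $0$-optimal flow~$x^0$. If it is feasible, it is an optimum solution, so assume $b(x^0)>B$.

For a positive integer~$Q$, apply Lemma~\ref{lem:search} with $\delta=1/Q$, $K=QN$, and integral flows~$x^k$. Its hypothesis holds: comparing $x^K$ with the zero flow gives $Nb(x^K)\le-c(x^K)<N$, so the integer $b(x^K)$ is zero. The output~$z_Q$ has cost
\[
  c(z_Q)=\frac{\bigl(B-b(x^{k+1})\bigr)\,c(x^k)+\bigl(b(x^k)-B\bigr)\,c(x^{k+1})}{b(x^k)-b(x^{k+1})},
\]
which is a fraction with denominator at most~$N$, whatever the value of~$Q$.

Two distinct fractions of this kind differ by at least $1/N^2$. For all $Q\ge N^3$, however,
\[
  \OPT\le c(z_Q)\le\OPT+\frac{B}{Q}<\OPT+\frac{1}{N^2}.
\]
Thus $c(z_Q)$ is the same number for all $Q\ge N^3$, and letting $Q\to\infty$ shows that this number is $\OPT$.

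It therefore suffices to run the search once, with $Q=N^3$. This takes at most $2+\lceil4\log_2N\rceil\in\mathcal{O}(\log M)$ minimum cost flow computations, each with the original capacities and the $\mathcal{O}(\log M)$-bit integer costs $Qc_e+kb_e$, and $\mathcal{O}(m)$ further operations per computation.\qed
\end{proof}

\subsection{Smaller Numbers}

In Theorem~\ref{thm:main}, as in~\cite{HKT17}, the costs passed to the minimum cost flow algorithm grow with the capacities. This can be avoided by using one more standard fact, the negative cycle criterion: a circulation has minimum cost if and only if its residual network contains no simple cycle of negative cost~\cite{AMO}. No other result in this paper depends on the following refinement.

\begin{theorem}\label{thm:small}
Let $D\ge1$ be an integer that bounds all $|c_e|$ and $b_e$, and let $R:=nD+1$. Then \BC can be solved by $\mathcal{O}(\log R)$ minimum cost flow computations with the original capacities and integer costs of absolute value at most $2R^4$.
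\end{theorem}

\begin{proof}
Identify $s$ with $t$, so that flows become circulations. As before, assume $b(x^0)>B$, and take $\delta=1/R^2$ and $K=R^3$. If $b(x^K)>0$, then the support of $x^K$ contains a simple directed cycle with positive fee. Its cost under $c+Rb$ is at least $R-nD>0$, so reducing the flow on it contradicts the $R$-optimality of~$x^K$. Hence Lemma~\ref{lem:search} applies and yields $k$ and $z$ within the stated bounds, using costs of the form $R^2c_e+jb_e$ with $0\le j\le R^3$.

Consider all simple cycles~$Z$, where an edge may be traversed backwards with negated cost and fee. The function $\lambda\mapsto c(Z)+\lambda b(Z)$ is either constant or has a single zero, which is a fraction with denominator $|b(Z)|<R$. Distinct zeros of this kind differ by more than~$\delta$, so $I:=[k\delta,(k+1)\delta]$ contains at most one of them. Let $\mu$ be this zero, or any point of~$I$ if there is none. A cycle whose cost is nonnegative at an endpoint of~$I$ also has nonnegative cost at~$\mu$, since it would otherwise have a zero in $I\setminus\{\mu\}$. By the negative cycle criterion, $x^k$ and $x^{k+1}$ are both $\mu$-optimal, and hence so is~$z$. This gives $c(z)+\mu B\le\OPT+\mu B$.\qed
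\end{proof}

\section{Approximation Algorithms}

To turn the additive error in Lemma~\ref{lem:search} into a relative one, we need a rough estimate of $\OPT$. One minimum cost flow provides it, once no single edge can spend more than the whole budget. For the running time we use Orlin's strongly polynomial algorithm~\cite{Orlin}, which finds a minimum cost flow for rational data with $\mathcal{O}(m\log m\cdot(m+n\log n))$ arithmetic operations.

\begin{theorem}\label{thm:fptas}
\BC admits an FPTAS that uses $\mathcal{O}(\log(m/\varepsilon))$ minimum cost flow computations and runs in strongly polynomial time
\[
  \mathcal{O}\Bigl(\log\frac{m}{\varepsilon}\cdot m\log m\cdot(m+n\log n)\Bigr).
\]
\end{theorem}

\begin{proof}
Replace $u_e$ by $\min\{u_e,B/b_e\}$ whenever $b_e>0$. The set of feasible flows is unchanged, and now every flow~$x$ has $b(x)\le mB$. Compute a $0$-optimal flow~$x^0$ and put $L:=-c(x^0)\ge0$. Since $x^0/m$ is feasible,
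\[
  -L\le\OPT\le-L/m.
\]
If $L=0$, return the zero flow, and if $b(x^0)\le B$, return~$x^0$. Otherwise $L>0$ and $B<b(x^0)\le mB$, so $B>0$.

Let $K$ be the least power of two with $K\ge m/\varepsilon$, and let $\delta:=L/(BK)$. Comparing $x^K$ with the zero flow gives $(L/B)\,b(x^K)\le-c(x^K)\le L$, so $b(x^K)\le B$. Lemma~\ref{lem:search} now yields a feasible flow~$z$ with
\[
  c(z)\le\OPT+\frac{L}{K}\le\OPT+\frac{\varepsilon L}{m}\le(1-\varepsilon)\OPT.
\]
In total, at most $2+\log_2K$ minimum cost flows are computed, all on rational data of encoding length polynomial in that of the instance and~$\varepsilon$.\qed
\end{proof}

For comparison, the strongly polynomial FPTAS of~\cite{HKT17} takes time $\widetilde{\mathcal{O}}(\varepsilon^{-2}(m^2n+mn^3))$ in general and $\widetilde{\mathcal{O}}(\varepsilon^{-2}m^2n)$ on acyclic graphs. Holzhauser and Krumke~\cite{HK} later obtained the second bound without assuming acyclicity.

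\section{Conclusion}

One binary search, analyzed by averaging two inequalities, gives both the weakly polynomial bound of~\cite{HKT17} and an FPTAS whose running time is logarithmic in $1/\varepsilon$. Exactness follows because the costs of the outputs converge to the optimum within a discrete set. The proof of Theorem~\ref{thm:main} uses the network only to find integral minimizers and to bound $|c(x)|$ and $b(x)$. With $N$ chosen accordingly, it therefore applies to any integral polytope in the nonnegative orthant that contains the origin and over which an optimal vertex can be computed for any linear objective.

\end{document}
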